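# Delete or Merge Regressors with a Penalty That Does Not Depend on the Number of Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of a linear model in which continuous predictors may be deleted and levels of factors may be merged. The delete or merge regressors (DMR) algorithm is known to be consistent for a fixed true model when its penalty and the signal $\Delta$ both grow faster than the number $p$ of parameters. We show that a change in the last step of the algorithm removes $p$ from the condition on the penalty. If the single linkage dendrogram is cut at a fixed height, a group of equal levels is broken with probability at most five times the level of one unadjusted t-test. This holds for every full rank design and for groups of any size. Consistency follows for growing true models and extends to non-Gaussian errors. A version with adaptive thresholds attains the minimax probability of error up to a universal factor, in time $O(np^2)$. When $p\to\infty$ and $(n-p)/\log^2p\to\infty$, selection that is consistent over all designs is possible if and only if $\Delta/\sigma^2-8\log p+4\log\log p\to\infty$.

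## 1. Introduction

A factor with many levels often has only a few distinct effects. Selecting a model then means finding the groups of levels that share a coefficient. A group of $m$ levels gives rise to $\binom m2$ true hypotheses and can be split in $2^{m-1}-1$ ways. It is therefore natural to expect that protection against false splits becomes more expensive as $m$ grows.

For example, consider one active continuous variable and one irrelevant factor with $m$ levels. The true model has two parameters whatever $m$ is. Yet the DMR algorithm of Maj-Kańska, Pokarowski and Prochenka (2015), with its default linkage, cannot find this model unless the signal is at least of order $m/\sqrt{\log m}$ (Proposition 2). The version proposed here finds it as soon as the signal tends to infinity.

DMR clusters the levels of each factor by their squared t-statistics. It then minimizes a generalized information criterion (GIC) with penalty $r_n$ along the resulting path of models. Write $a_n\prec b_n$ for $a_n=o(b_n)$, and let $\Delta$ be the smallest squared distance from the true mean to a model with one false constraint. Theorem 1 of Maj-Kańska et al. (2015) gives consistency when the true model is fixed, its factors have finitely many levels, and
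$$p\prec r_n\prec\min(n,\Delta).\tag{1}$$
For BIC this requires $p\prec\log n$.

Other methods penalize differences of coefficients, following Bondell and Reich (2009). Ke, Fan and Wu (2015) do so along a preliminary ranking. The SCOPE estimator of Stokell, Shah and Tibshirani (2021) needs a separation that is optimal up to a constant for one factor. Behdin et al. (2026) treat several factors by mixed integer programming, with a fusion penalty proportional to the size of the true groups. Nowakowski et al. (2023) prove screening consistency of a DMR variant with a logarithmic penalty, and leave the probability of overfitting open.

The closest selection result is that for GLAMER (Nowakowski, Pokarowski and Rejchel, 2021), which cuts sorted Group Lasso estimates at large gaps. It allows $p>n$ under a cone invertibility condition, and its squared threshold has to be at least of order $\log p$. Its authors compare the available conditions for one factor. With equal replication these read $\Delta\ge c\,\sigma^2\log p$, with $c=64$ for GLAMER, $c=210$ for SCOPE and $c=16$ for DMR. The last value is what a union bound over all pairs gives for the true model to lie on the DMR path.

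Cutting ordered means at gaps longer than the unadjusted least significant difference goes back to Tukey (1949). Gutmann and Maymin (1987) justified an unadjusted test for the gap below the largest of independent observations. Sood (2025) extended this to any Gaussian covariance and a cut at any one rank fixed in advance. Applied to all ranks by a union bound, that result costs a factor $m-1$.

We replace this factor by $5$, for every covariance (Proposition 1). This leads to our main result, Theorem 1. In the setting of (1), with $d$ predictors, it requires only
$$\log(d+1)\prec r_n\prec\min(n-p,\Delta),\tag{2}$$
however many levels the irrelevant factors have. The theorem also covers growing true models and non-Gaussian errors. Theorem 2 shows that adaptive thresholds attain the minimax probability of error up to a universal factor. In particular, the best constant is $c=8$, and it is attained for all full rank designs with any number of factors.

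Section 2 fixes the notation, Section 3 describes the algorithm and Section 4 states its properties. Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Feasible models

### 2.1. Definitions

Let
$$y=X\beta^*+\sigma e,\qquad e\sim\mathcal N(0,I_n),$$
where $X$ is a fixed $n\times p$ matrix of full rank and $\nu=n-p\ge1$. The columns of $X$ encode an intercept and $d\ge1$ predictors. Each factor has a reference level with coefficient $0$. We treat a continuous predictor as having two levels, one with coefficient $0$ and one carrying its slope. Deleting the predictor is then the same as merging these two levels.

A *feasible model* $M$ consists of a partition of the levels of each predictor into *blocks*. It is identified with the linear space $\mathcal L_M$ of coefficient vectors that are constant on blocks. We write $|M|=\dim\mathcal L_M$, and $M\subseteq M'$ means $\mathcal L_M\subseteq\mathcal L_{M'}$. The least squares estimator in $\mathcal L_M$ is $\widehat\beta_M$, and its residual sum of squares is $RSS_M$.

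The *true model* $T$ partitions the levels by the values of $\beta^*$. Its blocks are called *groups*. Two groups $A,B$ of one predictor are *neighbours*, written $A\sim B$, if the coefficient of $B$ is the next value above that of $A$. Put
$$G=d+|T|-1,\qquad K=\#\{\text{groups }C:|C|\ge2\},\qquad N=\sum_{A\sim B}|A||B|.$$
There are $G$ groups and $|T|-1$ pairs of neighbours, and $\sum_C(|C|-1)=p-|T|$.

### 2.2. t-statistics and heights

Let $\widehat\beta$ and $\widehat\sigma^2$ be the usual unbiased estimators in the full model, and put $S=\widehat\sigma/\sigma$. For a level $i$ we have $\widehat\beta_i=\langle w_i,y\rangle$, where $w_i$ is a row of $(X^TX)^{-1}X^T$, or $w_i=0$ for a reference level. For two different levels of one predictor define
$$u_{ij}=\frac{w_j-w_i}{\|w_j-w_i\|},\qquad t_{ij}=\frac{\widehat\beta_j-\widehat\beta_i}{\widehat\sigma\|w_j-w_i\|},\qquad \delta_{ij}=\frac{\beta^*_j-\beta^*_i}{\sigma\|w_j-w_i\|}.$$
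Then
$$S\,t_{ij}=\delta_{ij}+\langle u_{ij},e\rangle.\tag{3}$$
Let $\delta$ be the smallest positive $\delta_{ij}$, with $\delta=\infty$ if there is none. The signal in (1) is $\Delta=\sigma^2\delta^2$.

Let $I$ be a set of levels of one predictor. Its *height* $H(I)$ is the smallest $h\ge0$ for which the graph on $I$ with edges $\{|t_{ij}|\le h\}$ is connected. Thus $H(I)^2$ is the last cutting height in single linkage clustering of $I$ with dissimilarities $t_{ij}^2$.

**Example 1.** Take a factor with $m$ levels, each observed $n_0\ge2$ times, and a continuous predictor $x$ of unit norm that sums to zero within each level. Let the factor have no effect and let $x$ have slope $\sigma\delta$. Then $p=m+1$, $|T|=2$ and $K=N=1$.

## 3. GapDMR algorithm

The algorithm uses thresholds $\tau(m,q)\ge0$ for $1\le m,q\le p$. They are nonincreasing in the block size $m$ and nondecreasing in the model size $q$.

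**Algorithm 1 (GapDMR).** Input: $y$, $X$, $\tau$.

1. **Computation of t-statistics.** Fit the full model and compute all $t_{ij}$.
2. **Computation of heights.** Sort the levels of each predictor by $\widehat\beta_i$. Compute $H(I)$ for every *interval* $I$, that is, every set of consecutive levels.
3. **Merging.** For $q=1,\dots,p$ build a model $M_q$ as follows. In each predictor, take the longest initial interval $I$ of the remaining levels with $H(I)\le\tau(|I|,q)$. Make it a block, remove it, and repeat.
4. **Choice of the model.** Let $\widehat q$ be the smallest $q$ with $|M_q|\le q$.

Output: $\widehat T=M_{\widehat q}$.

The running time is $O(np^2)$, as for DMR (Appendix A). We use two choices of thresholds.

*Constant threshold.* If $\tau\equiv\sqrt r$, the blocks of $\widehat T$ are the connected components of the graph $\{t_{ij}^2\le r\}$, by Lemma 1. So $\widehat T$ lies on the path of DMR with single linkage. On that path it minimizes the sum of the accepted cutting heights plus $r|M|$. Only the final criterion of DMR has changed, and $r$ plays the role of its penalty.

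*Adaptive thresholds.* Let $\overline\Phi$ be the standard normal tail function and let $z=\overline\Phi^{-1}$. For $0<\alpha\le1/2$ put
$$\tau(m,q)=z\Big(\alpha\max\Big\{\frac1{d+q-1},\ \frac{m-1}p\Big\}\Big).\tag{4}$$
Significance levels proportional to the size of a set were used by Ryan (1960) and Meinshausen (2008). Choosing the smallest model that passes local tests is familiar from Frick, Munk and Sieling (2014).

## 4. Asymptotic properties of GapDMR algorithm

Everything, including $T$, may depend on $n$. We read $\log0$ as $0$. Let $\varphi$ be the standard normal density, let $\lambda=\varphi/\overline\Phi$, and let $t_\nu$ be a Student variable with $\nu$ degrees of freedom.

### 4.1. Consistency

**Proposition 1.** *For every full rank design, every group $C$ and every $h>0$,*
$$\mathbb P\big(S\,H(C)>h\big)\le2\kappa(h)\overline\Phi(h),\qquad \kappa(h)=\min\Big\{5,\ \frac{\lambda(h)}h\Big(2+\frac{\sqrt{2\pi}}h\Big)-1\Big\}.$$

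For $|C|=2$ the left side equals $2\overline\Phi(h)$, and $\kappa(h)\to1$ as $h\to\infty$. At high thresholds, therefore, a group of any size is asymptotically no more likely to break than a single pair.

For the next statement, let $\operatorname{mis}(\beta)$ be the probability of incorrect sorting under $\beta$. This is the event that $\widehat\beta_i\ge\widehat\beta_j$ for some levels $i,j$ of one predictor with $\beta_i<\beta_j$.

**Theorem 1.** *Let $X$ have full rank and let $\widehat T$ be selected by GapDMR with $\tau\equiv\sqrt{r_n}$.*

*(a) Without any condition on the signal, $\mathbb P(\widehat T\not\subseteq T)\le5K\,\mathbb P(t_\nu^2>r_n)$. Moreover,*
$$\mathbb P(\widehat T\ne T)\le5K\,\mathbb P(t_\nu^2>r_n)+N\,\mathbb E\,\overline\Phi\big(\delta-S\sqrt{r_n}\big).$$
*For any $0<\theta<1$ the last term may be replaced by $\operatorname{mis}((1-\theta)\beta^*)+\mathbb P(S\sqrt{r_n}>\theta\delta)$.*

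*(b) We have $\mathbb P(\widehat T=T)\to1$ if*
$$r_n=O(n-p),\qquad \sqrt{r_n}-\sqrt{2\log K}\to\infty,\qquad \delta-\sqrt{r_n}-\sqrt{2\log N}\to\infty.\tag{5}$$

*(c) Let $\ell$ be the largest diagonal element of $X(X^TX)^{-1}X^T$. If $\ell\log^4p\to0$, then (b) also holds when the coordinates of $e$ are i.i.d. from any fixed law with mean $0$, variance $1$ and $\mathbb E\exp(c|e_1|)<\infty$ for some $c>0$.*

*(d) Let the errors be Gaussian and let the columns of $U$ be a basis of $\mathcal L_T$. The total variation distance between the law of $\widehat\beta_{\widehat T}$ and $\mathcal N\big(\beta^*,\sigma^2U(U^TX^TXU)^{-1}U^T\big)$ is at most $\mathbb P(\widehat T\neq T)$.*

In the setting of Maj-Kańska et al. (2015), $\sigma$ is fixed, $N$ is bounded and $K\le d+|T|$. Hence (1) implies (2), and (2) implies (5). Part (d) gives their normal limit and does not need $p$ to be fixed. The BIC value $r_n=\log n$ satisfies the first two conditions of (5) whenever $n-p\ge\log n$ and $K\le n^\gamma$ for a fixed $\gamma<1/2$.

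**Example 1 continued.** Let $m\to\infty$. If $\delta\to\infty$, however slowly, then (5) holds for $r_n$ tending to infinity slowly enough.

If $1+\log K\prec n-p$, a penalty satisfying (5) exists as soon as
$$\delta-\sqrt{2\log K}-\sqrt{2\log N}\to\infty.\tag{6}$$
This is the classical boundary for selecting among orthogonal continuous predictors, of which $K$ are null and $N$ are active (see Butucea et al., 2018). In that problem no selector is uniformly consistent if the left side of (6) tends to $-\infty$. Indeed, for a uniformly drawn support and equal positive coefficients, the Bayes rule keeps the $N$ largest estimates, and the maximum of $k$ independent standard normal variables is $\sqrt{2\log k}+O_P(1)$.

The last bound in (a) adapts to the individual design. If $1+\log G\prec r_n\prec\delta^2$ and $\nu\to\infty$, then GapDMR is consistent whenever sorting is consistent at $(1-\theta)\beta^*$ for a fixed $\theta$. Conversely, any selector whose blocks are intervals errs with probability at least $\operatorname{mis}(\beta^*)-|T|\overline\Phi(\delta)$. To see this, fix one level in each group. If the groups are intervals and the fixed levels of all neighbours are in the right order, then the whole sorting is correct.

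### 4.2. Minimax probability of error

The thresholds (4) use neither $K$ nor $N$. They also improve on (6) when very large and very small groups occur together.

**Theorem 2.**

*(a) Let $X$ have full rank, let $0<\alpha\le1/2$, and suppose that $\eta=5\log(p/\alpha)/\sqrt{n-p}\le1$. Suppose that $N=0$ or*
$$\delta\ge\min\big\{z(\alpha/G)+z(\alpha/N),\ 2z(\alpha/p)\big\}.\tag{7}$$
*Then GapDMR with thresholds (4) satisfies $\mathbb P(\widehat T\ne T)\le22(1+9\eta)\alpha$.*

*(b) Let $X$ encode one factor with $p$ levels and arbitrary numbers of replications. For every $\delta_0>0$ and every selector $\widetilde T$, even one that knows $\sigma$,*
$$\sup_{\beta^*:\ \delta\ge\delta_0}\mathbb P(\widetilde T\ne T)\ge1-\exp\big\{-p\,\overline\Phi(\delta_0/2)/3\big\}.$$

For $\delta_0=2z(\alpha/p)$ the lower bound is at least $\alpha/4$. So at a given signal no full rank design is harder than a one-way layout, up to a universal factor in the probability of error.

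**Corollary 1.** *Let $p\to\infty$ and $\log^2p\prec n-p$. A selector that is consistent uniformly over all full rank designs and all $\beta^*$ with $\Delta\ge\Delta_n$ exists if and only if*
$$\Delta_n/\sigma^2-8\log p+4\log\log p\to\infty.$$
*In that case GapDMR with thresholds (4) and a suitable $\alpha_n\to0$ is such a selector.*

### 4.3. The original criterion

The last result explains why we changed the final step. Here $\widehat T_{\rm GIC}$ minimizes $n\log RSS_M+r_n|M|$ on the DMR path, and $m_*$ is the size of the largest group.

**Proposition 2.**

*(a) Suppose that $p\le n/2$, $m_*+\log(K+1)\prec r_n$ and $|T|r_n\prec\min(n,\delta^2)$. Then $\mathbb P(\widehat T_{\rm GIC}=T)\to1$ for every linkage allowed by Maj-Kańska et al. (2015).*

*(b) In Example 1 with complete linkage and $m\to\infty$, we have $\mathbb P(\widehat T_{\rm GIC}=T)\to0$ whenever $\min(r_n,\delta^2)\prec p/\sqrt{\log p}$.*

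Part (a) contains the consistency statement under (1) for the unchanged algorithm. By (b), with the default linkage the dependence on $m_*$ cannot be reduced by more than a factor $\sqrt{\log m_*}$.

## 5. Discussion

Protection against false splits has to be paid for once per group, and not once per level, pair or partition. The reason is that standard errors of differences form a metric, so that "significantly larger" is a transitive relation. Group sizes still matter for false merges, through $N$.

The results need $p<n$, so they do not replace the guarantees for GLAMER or for the estimator of Behdin et al. (2026) when $p\ge n$. The optimality in Theorem 2 is over all designs with a given $\Delta$, and within every one-way layout. For a particular strongly correlated design, a method that does not rely on the order of the least squares estimates may need less signal. We have not optimized the numerical constants, and we report no simulations.

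## Appendix A. Details of step 2 of the algorithm

**Lemma 1.** *Let $w_i$ be finitely many distinct vectors, let $f_i$ be real numbers, and put $s_{ij}=(f_j-f_i)/\|w_j-w_i\|$. Fix $h\ge0$.*

*(i) If $s_{ij}>h$ and $s_{jk}>h$, then $s_{ik}>h$.*

*(ii) Let $A$ be a component of the graph $\{|s_{ij}|\le h\}$ and let $j\notin A$. Then either $s_{ij}>h$ for all $i\in A$, or $s_{ij}<-h$ for all $i\in A$.*

*Proof.* For (i),
$$f_k-f_i>h\|w_j-w_i\|+h\|w_k-w_j\|\ge h\|w_k-w_i\|.$$
For (ii), note that $A$ is the disjoint union of $\{i\in A:s_{ij}>h\}$ and $\{k\in A:s_{jk}>h\}$. By (i) no edge joins these two sets, so one of them is empty. ∎

By (ii) the components are intervals. Numbering the levels in sorted order, we get for $a<b$
$$H(\{a,\dots,b\})=\max_{a\le s<b}c(a,s,b),\qquad c(a,s,b)=\min_{a\le i\le s<j\le b}t_{ij}.$$
With an empty minimum equal to $\infty$,
$$c(a,s,b)=\min\{t_{ab},\ c(a+1,s,b),\ c(a,s,b-1)\}.$$
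So step 2 takes $O(p^3)$ operations. Step 3 takes $O(p^2)$ for each $q$, and step 1 takes $O(np^2)$.

## Appendix B. Proof of Theorem 1

We use the standard facts that $\lambda(x)>x$ and $0<\lambda'(x)<1$. In particular, $\log\overline\Phi$ is concave, $\lambda(x)\le\sqrt{2/\pi}+x$ for $x\ge0$, and $\lambda(x)/x$ decreases for $x>0$. Throughout, $g\sim\mathcal N(0,I_n)$.

### B.1. Connectivity of a group

We need the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975). Let $E$ and $D$ be Borel sets such that $D$ contains the closed ball of radius $h$ around every point of $E$. Then
$$\Phi^{-1}\big(\mathbb P(g\in D)\big)\ge\Phi^{-1}\big(\mathbb P(g\in E)\big)+h.$$

**Lemma 2.** *The levels of a group $C$ with $|C|=m\ge2$ can be numbered, in a way that depends only on $X$, so that the function*
$$\Psi_C(x)=\max_{2\le k\le m}\ \max_{\epsilon=\pm1}\ \min_{i<k}\ \epsilon\langle u_{ik},x\rangle$$
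*has the following properties.*

*(i) For $h\ge0$, if $S\,H(C)>h$ then $\Psi_C(e)>h$.*

*(ii) For $h>0$, $\mathbb P(\Psi_C(g)>h)\le2\kappa(h)\overline\Phi(h)$.*

*Proof.* We assign the numbers backwards. Suppose that $k$ levels are still unnumbered. For each of them consider the event that $\langle w_i,g\rangle$ is strictly the largest among these $k$ levels. The events are disjoint, so one of them has probability at most $1/k$. Give that level the number $k$. In the resulting numbering, the sets
$$D_k=\{x:\langle u_{ik},x\rangle>0\text{ for all }i<k\}$$
satisfy $\mathbb P(g\in D_k)\le1/k$.

(i) Within $C$ we have $S\,t_{ij}=\langle u_{ij},e\rangle$ by (3). So the graph $\{|\langle u_{ij},e\rangle|\le h\}$ on $C$ is disconnected. Let $k$ be the smallest number outside the component of level $1$. This component contains $1,\dots,k-1$. Lemma 1(ii) with $f_i=\langle w_i,e\rangle$ gives $\Psi_C(e)>h$.

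(ii) Let $E_k=\{x:\langle u_{ik},x\rangle>h\text{ for all }i<k\}$. The $u_{ik}$ are unit vectors, so $D_k$ contains the closed ball of radius $h$ around every point of $E_k$. By isoperimetry, $\mathbb P(g\in E_k)\le\overline\Phi(h+z(1/k))$. The set $\{\Psi_C>h\}$ is the union of the sets $E_k$ and $-E_k$. Hence
$$\mathbb P(\Psi_C(g)>h)\le2\sum_{k=2}^\infty\overline\Phi\big(h+z(1/k)\big).$$

Let $Z$ be standard normal. The last sum is the expected number of integers $k$ with $2\le k<1/\overline\Phi(Z-h)$. This number is zero for $Z\le h$, and is at most $1/\overline\Phi(Z-h)-1$ otherwise. So the sum is at most
$$
\begin{aligned}
\int_0^\infty\frac{\varphi(x+h)}{\overline\Phi(x)}\,dx-\overline\Phi(h)
&=\exp(-h^2/2)\int_0^\infty\exp(-hx)\lambda(x)\,dx-\overline\Phi(h)\\
&\le\varphi(h)\Big(\frac2h+\frac{\sqrt{2\pi}}{h^2}\Big)-\overline\Phi(h)=\rho(h)\overline\Phi(h),
\end{aligned}
$$
where $\rho(h)$ is the second expression in the definition of $\kappa(h)$.

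The function $\rho$ is decreasing, and $\lambda(5/4)<7/4$ gives $\rho(5/4)<5$. For $h\le5/4$ we have $10\,\overline\Phi(h)>1$. So the bound holds with the constant $5$ for all $h$. ∎

Proposition 1 follows from (i) and (ii).

### B.2. Correct merging

Write $\tau_m=\tau(m,|T|)$. For $A\sim B$ put $\tau_{AB}=\tau_{\min(|A|,|B|)+1}$.

**Lemma 3.** *Suppose that*

*(i) $H(C)\le\tau_{|C|}$ for every group $C$;*

*(ii) $t_{ij}>\tau_{AB}$ whenever $A\sim B$, $i\in A$ and $j\in B$.*

*Then $\widehat T=T$.*

*Proof.* By (ii) the groups are intervals and appear in their true order. We claim that every interval $I$ that strictly contains a group has $H(I)>\tau_{|I|}$.

Let $C_1,\dots,C_s$ be the consecutive groups that meet $I$, so that $s\ge2$. Of any two consecutive ones, at least one is contained in $I$. For $s=2$ this is the assumption on $I$. For $s\ge3$ it holds because the inner groups are contained in $I$. Hence $\min(|C_v|,|C_{v+1}|)+1\le|I|$ for every $v<s$.

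By (ii) and monotonicity, $t_{ij}>\tau_{|I|}$ for $i\in C_v$ and $j\in C_{v+1}$. By Lemma 1(i) the same holds for all $i\in C_1$ and $j\in C_2\cup\dots\cup C_s$. This proves the claim.

For $q\le|T|$ we have $\tau(m,q)\le\tau_m$, so no block of $M_q$ strictly contains a group. The first levels of different groups therefore lie in different blocks, and $|M_q|\ge|T|$. Thus $\widehat q\ge|T|$. For $q=|T|$, condition (i) and the claim show by induction that step 3 removes exactly the groups. So $M_{|T|}=T$ and $\widehat q=|T|$. ∎

For Gaussian errors, $S$ is independent of the family of variables $S\,t_{ij}$, which are functions of $\widehat\beta$. Lemma 3, Proposition 1 and (3) give
$$\mathbb P(\widehat T\ne T\mid S)\le10\sum_{C:|C|\ge2}\overline\Phi(S\tau_{|C|})+\sum_{A\sim B}|A||B|\,\overline\Phi(\delta-S\tau_{AB}).\tag{8}$$

### B.3. Non-Gaussian errors

The next lemma adapts the smoothing of Chernozhukov, Chetverikov and Kato (2013) and the symmetrized Lindeberg argument of Deng and Zhang (2020) to a maximum of minima.

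**Lemma 4.** *Let $\Psi(x)=\max_a\min_b\langle v_{ab},x\rangle$, where the range of $b$ may depend on $a$. Suppose that there are at most $p^2$ vectors $v_{ab}$, each of unit length and with coordinates bounded by $\sqrt\ell$ in absolute value. Under the assumptions of Theorem 1(c), uniformly in $h$,*
$$\mathbb P(\Psi(e)>h+3)\le\mathbb P(\Psi(g)>h)+O(\sqrt\ell\log^2p).$$

*Proof.* Below, $c$ denotes constants that depend only on the law of $e_1$. Put $L=\log p^2\ge1$ and
$$\psi_a(x)=-\frac1L\log\sum_b\exp(-L\langle v_{ab},x\rangle),\qquad \psi(x)=\frac1L\log\sum_a\exp(L\psi_a(x)).$$
Then $|\psi-\Psi|\le1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function $f=\chi(\psi-h-1)$ lies between the indicators of $\{\Psi>h+3\}$ and $\{\Psi>h\}$. It suffices to bound $\mathbb Ef(e)-\mathbb Ef(g)$.

Define probability weights and weighted third moments by
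$$\omega_{ab}(x)=\exp\{L(\psi_a-\psi)\}\exp\{L(\psi_a-\langle v_{ab},x\rangle)\},\qquad Q_s(x)=\sum_{a,b}\omega_{ab}(x)|v_{ab,s}|^3.$$
Then $\sum_sQ_s\le\sqrt\ell$. Changing $x_s$ by $\xi$ changes $Q_s$ by a factor of at most $\exp(4L\sqrt\ell|\xi|)$.

Let primes denote derivatives in $x_s$. The $j$-th derivative of $\psi_a$ is $(-L)^{j-1}$ times the $j$-th cumulant of $v_{ab,s}$ under the conditional weights given $a$. With moments over $a$ taken under $\omega$,
$$\psi'=E\psi_a',\qquad \psi''=E\psi_a''+L\operatorname{Var}\psi_a',$$
$$\psi'''=E\psi_a'''+3L\operatorname{Cov}(\psi_a',\psi_a'')+L^2E(\psi_a'-\psi')^3.$$
Jensen's inequality gives $|\psi^{(j)}|\le cL^{j-1}Q_s^{j/3}$ for $j=1,2,3$. Therefore $|f'''|\le cL^2Q_s$.

For $0\le\theta\le1$, let $W$ have independent coordinates, with $W_s=e_s$ with probability $\theta$ and $W_s=g_s$ otherwise. Let $W^{s,\xi}$ be $W$ with its $s$-th coordinate replaced by $\xi$. Then
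$$\frac d{d\theta}\mathbb Ef(W)=\sum_s\mathbb E\big[f(W^{s,e_s})-f(W^{s,g_s})\big].$$
Expand both terms around $W^{s,0}$. The terms of order at most two cancel in expectation. Since $L\sqrt\ell\to0$, the exponential moment bounds the remainders by $cL^2\,\mathbb EQ_s(W^{s,0})$ for large $n$. By independence, Jensen's inequality and $\mathbb E|W_s|\le1$,
$$\mathbb EQ_s(W)\ge\exp(-4L\sqrt\ell)\,\mathbb EQ_s(W^{s,0}).$$
So the derivative is at most $cL^2\,\mathbb E\sum_sQ_s(W)\le cL^2\sqrt\ell$ in absolute value. Integrating over $\theta$ completes the proof. ∎

### B.4. Completion of the proof

*Proof of Theorem 1(a).* If $H(C)\le\sqrt{r_n}$ for all groups, then each group lies in one component, and $\widehat T\subseteq T$. By Proposition 1 this fails with probability at most
$$10K\,\mathbb E\,\overline\Phi(S\sqrt{r_n})=5K\,\mathbb P(t_\nu^2>r_n).$$
The second bound is the expectation of (8).

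Finally, with probability $1-\operatorname{mis}((1-\theta)\beta^*)$ we have $(1-\theta)\delta_{ij}+\langle u_{ij},e\rangle>0$ for all pairs with $\delta_{ij}>0$. By (3), $S\,t_{ij}>\theta\delta$ for these pairs. Condition (ii) of Lemma 3 then holds unless $S\sqrt{r_n}>\theta\delta$. ∎

*Proof of Theorem 1(b) and (c).* Let $3x_n\to\infty$ be the smaller of the two differences in (5). The variable $\nu S^2$ is the quadratic form in $e$ of a projection of rank $\nu$. Hence $\mathbb ES^2=1$ and $\operatorname{Var}S^2=O(1/\nu)$ in both cases. Since $r_n=O(\nu)$, we have $|S-1|\sqrt{r_n}\le x_n$ with probability tending to one.

Put
$$\Psi_1=\max_{C:|C|\ge2}\Psi_C,\qquad \Psi_2(x)=\max_{A\sim B}\ \max_{i\in A,\,j\in B}\langle-u_{ij},x\rangle,$$
where an empty maximum is $-\infty$. On the event above, Lemmas 2(i) and 3 show that $\widehat T\ne T$ implies
$$\Psi_1(e)\ge\sqrt{2\log K}+2x_n\qquad\text{or}\qquad\Psi_2(e)\ge\sqrt{2\log N}+2x_n.$$
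By Lemma 2(ii) and a union bound,
$$\mathbb P\big(\Psi_1(g)>\sqrt{2\log K}+x_n\big)+\mathbb P\big(\Psi_2(g)>\sqrt{2\log N}+x_n\big)\le11\exp(-x_n^2/2).$$
This proves (b).

Each of $\Psi_1,\Psi_2$ involves at most $p^2$ unit vectors. They lie in the column space of $X$, so their coordinates are bounded by $\sqrt\ell$. Since $x_n>3$ eventually, Lemma 4 gives (c). ∎

*Proof of Theorem 1(d).* The stated normal law is the law of $\widehat\beta_T$, and $\widehat\beta_{\widehat T}=\widehat\beta_T$ on the event $\{\widehat T=T\}$. ∎

## Appendix C. Proof of Theorem 2

*Proof of Theorem 2(a).* Let $a=z(\alpha/p)$, and let $\delta_0\le2a$ be the right side of (7). If $N=0$, the second sum in (8) is empty and $\delta_0$ is not needed. Replacing $\delta$ by $\delta_0$ can only increase the bound (8). We first evaluate it at $S=1$.

The first term is at most
$$10\alpha\sum_{C:|C|\ge2}\Big(\frac1G+\frac{|C|-1}p\Big)\le20\alpha.$$
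If $\delta_0=z(\alpha/G)+z(\alpha/N)$, the second term is at most $\alpha$, because $\tau_{AB}\le z(\alpha/G)$.

Otherwise $\delta_0=2a$. For $A\sim B$ put $\mu=\min(|A|,|B|)$ and $b=z(\alpha\mu/p)\ge\tau_{AB}$. By log-concavity,
$$\overline\Phi(2a-\tau_{AB})\le\overline\Phi(2a-b)\le\frac{\overline\Phi(a)^2}{\overline\Phi(b)}=\frac\alpha{p\mu}.$$
Now $\max(|A|,|B|)\le(|A|-1)+(|B|-1)+1$, and each group has at most two neighbours. So the second term is at most
$$\frac\alpha p\sum_{A\sim B}\max(|A|,|B|)\le\frac\alpha p\big(2(p-|T|)+|T|-1\big)\le2\alpha.$$
In both cases the bound at $S=1$ is at most $22\alpha$.

We turn to general $S$. All thresholds in (8) lie in $[0,a]$. For $x\le2a$, log-concavity gives
$$\overline\Phi(x+v)\le\overline\Phi(x)\exp\{\lambda(x)|v|\}\le\overline\Phi(x)\exp\{(2a+1)|v|\}.$$
So the bound at $S$ is at most $22\alpha\exp\{a(2a+1)|S-1|\}$.

Put $\Lambda=\log(p/\alpha)$. From $\overline\Phi(a)\le\frac12\exp(-a^2/2)$ we get $a^2\le2\Lambda-1$, and hence $a\le\Lambda$. Thus $a(2a+1)\le5\Lambda=\eta\sqrt\nu$.

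The Chernoff bound for $\chi^2_\nu$, together with $s^2-1-2\log s\ge(s-1)^2$, gives $\mathbb P(\sqrt\nu|S-1|>x)\le2\exp(-x^2/2)$. Therefore, for $\eta\le1$,
$$\mathbb E\exp\{\eta\sqrt\nu|S-1|\}\le1+2\eta\int_0^\infty\exp(\eta x-x^2/2)\,dx\le1+2\sqrt{2\pi}\exp(1/2)\,\eta\le1+9\eta.$$
This proves (a). ∎

*Proof of Theorem 2(b).* Arrange the levels in $k=\lfloor p/2\rfloor\ge p/3$ disjoint pairs. Suppose the $s$-th pair consists of levels $i,j$ with $n_i,n_j$ replications. Give it the means
$$(c_s,c_s)+\zeta_s\,\frac{\sigma\delta_0}{\sqrt{1/n_i+1/n_j}}\Big(-\frac1{n_i},\frac1{n_j}\Big),\qquad\zeta_s\in\{0,1\}.$$
Choose the numbers $c_s$, and the mean of the unpaired level if there is one, far apart. Then $\delta\ge\delta_0$ for every $\zeta$, and $T$ determines $\zeta$.

Let $\zeta$ be uniform on $\{0,1\}^k$. The $k$ testing problems are independent. In each of them the two mean vectors are at Euclidean distance $\sigma\delta_0$, so the Bayes error is $\overline\Phi(\delta_0/2)$. No rule recovers $\zeta$ with probability greater than
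$$\big(1-\overline\Phi(\delta_0/2)\big)^k\le\exp\{-p\,\overline\Phi(\delta_0/2)/3\}.$$
This proves (b). ∎

*Proof of Corollary 1.* Put $\delta_0=\sqrt{\Delta_n}/\sigma$. If $\delta_0^2=8\log p-4\log\log p+c$ with $c$ fixed, then Mills' ratio gives
$$p\,\overline\Phi(\delta_0/2)\to\frac{\exp(-c/8)}{2\sqrt\pi}.$$
By monotonicity, the stated condition is equivalent to $p\,\overline\Phi(\delta_0/2)\to0$. It is necessary by Theorem 2(b).

For sufficiency take $\alpha_n=\max\{p\,\overline\Phi(\delta_0/2),1/p\}$. Then $\alpha_n\to0$, $\delta_0\ge2z(\alpha_n/p)$ and $\eta\le10\log p/\sqrt{n-p}\to0$. So Theorem 2(a) applies. ∎

## Appendix D. Proof of Proposition 2

In this section, inequalities between random quantities are meant with probability tending to one.

*Proof of (a).* We have $r_n\to\infty$ and $p\le|T|(K+1)m_*$, so $\log p\prec|T|r_n\prec\delta^2$. By (3) and a union bound, every $t_{ij}^2$ within a group is smaller than every $t_{ij}^2$ between groups. Lemma 6 of Maj-Kańska et al. (2015) states that, for their linkages, merges within groups then have heights at most the largest statistic of the first kind. It also states that all other merges have heights at least the smallest statistic of the second kind. So $T$ lies on the path.

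A model $M\supsetneq T$ with $|M|=|T|+j$ arises from $T$ by $j$ splits, each specified by a subset of a group with at least two levels. There are at most $(K2^{m_*})^j$ such models. For each of them $(RSS_T-RSS_M)/\sigma^2\sim\chi^2_j$. The residual sum of squares of the full model is at least $n\sigma^2/4$, so
$$n\log(RSS_T/RSS_M)\le4(RSS_T-RSS_M)/\sigma^2.$$
Since $\mathbb P(\chi_j^2\ge jr_n/4)\le2^{j/2}\exp(-jr_n/16)$, the probability that some such $M$ is preferred to $T$ is at most
$$o(1)+\sum_{j\ge1}\big(\sqrt2\,K2^{m_*}\exp(-r_n/16)\big)^j\to0.$$

Every $M\subsetneq T$ is contained in one of at most $|T|^2$ models $M'$ obtained by merging two groups. For each of these, $RSS_{M'}-RSS_T=\sigma^2(\delta'+Z)^2$ with $\delta'\ge\delta$ and $Z$ standard normal. Since $1+\log|T|\prec\delta^2$, all these differences are at least $\sigma^2\delta^2/2$. Also $RSS_T\le2n\sigma^2$. Hence
$$n\log\frac{RSS_M}{RSS_T}\ge n\log\Big(1+\frac{\delta^2}{4n}\Big)\ge\frac{\min(n,\delta^2)}8>|T|r_n.$$
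The path is nested, so $T$ is selected. ∎

*Proof of (b).* The standardized level means $Z_1,\dots,Z_m$ are independent standard normal variables, and $t_{ij}^2=(Z_i-Z_j)^2/(2S^2)$. Complete linkage therefore makes the same merges as it does for the distances $|Z_i-Z_j|$. By induction its clusters are intervals.

Stop just before the first merge that would create a cluster of diameter greater than $1$, and let $k$ be the number of clusters at that time. Any two adjacent clusters span a length greater than $1$. The range of the $Z_i$ is at most $3\sqrt{\log m}$, so $k\le7\sqrt{\log m}$.

Let $M$ be the model consisting of this partition and the variable $x$. The sum of squares of the $Z_i$ within clusters is at most $m/4$, while their total sum of squares about the mean is $m(1+o_P(1))$. Hence $RSS_T-RSS_M\ge\sigma^2m/2$.

Let $M_\circ$ be the model with the intercept only. Then $RSS_{M_\circ}-RSS_T=\sigma^2(\delta+Z)^2$ with $Z$ standard normal.

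If $\widehat T_{\rm GIC}=T$, then all merges precede the deletion of $x$, so both $M$ and $M_\circ$ lie on the path. Compare their criteria with that of $T$, using $1-1/v\le\log v\le v-1$. This gives
$$\frac{n\sigma^2m}{2k\,RSS_T}\le r_n\le\frac{n\sigma^2(\delta+Z)^2}{RSS_T}.$$
Since $RSS_T\le2n\sigma^2$, both $r_n$ and $(\delta+Z)^2$ are then at least $m/(28\sqrt{\log m})$. Under the assumption of (b), this event has probability tending to zero. ∎

## References

Behdin, K., Benbaki, R., Radchenko, P. and Mazumder, R. (2026). Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854.

Bondell, H. D. and Reich, B. J. (2009). Simultaneous factor selection and collapsing levels in ANOVA. *Biometrics* 65, 169–177.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 207–216.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46, 1837–1875.

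Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Ann. Statist.* 48, 3643–3671.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *J. R. Stat. Soc. B* 76, 495–580.

Gutmann, S. and Maymin, Z. (1987). Is the selected population the best? *Ann. Statist.* 15, 456–461.

Ke, Z. T., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. *J. Amer. Statist. Assoc.* 110, 175–194.

Maj-Kańska, A., Pokarowski, P. and Prochenka, A. (2015). Delete or merge regressors for linear model selection. *Electron. J. Stat.* 9, 1749–1778. Statements are quoted from arXiv:1505.04008.

Meinshausen, N. (2008). Hierarchical testing of variable importance. *Biometrika* 95, 265–278.

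Nowakowski, S., Pokarowski, P. and Rejchel, W. (2021). Group Lasso merger for sparse prediction with high-dimensional categorical data. arXiv:2112.11114.

Nowakowski, S., Pokarowski, P., Rejchel, W. and Sołtys, A. (2023). Improving Group Lasso for high-dimensional categorical data. *Computational Science – ICCS 2023*, LNCS 14074, 455–470.

Ryan, T. A. (1960). Significance tests for multiple comparison of proportions, variances, and other statistics. *Psychol. Bull.* 57, 318–328.

Sood, A. (2025). Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv preprint.

Stokell, B. G., Shah, R. D. and Tibshirani, R. J. (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. *J. R. Stat. Soc. B* 83, 579–611.

Sudakov, V. N. and Tsirelson, B. S. (1974). Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI* 41, 14–24.

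Tukey, J. W. (1949). Comparing individual means in the analysis of variance. *Biometrics* 5, 99–114.
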